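# On the Memory Cost of Unlimited Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlimited sampling recovers a bandlimited signal from its modulo samples, so the converter need not count its resets. We ask how much memory the decoder must keep in place of that counter. Consider finite-energy signals whose amplitude is at most $2^n$ times the folding threshold, sampled at a fixed multiple $1/T>1$ of the Nyquist rate with $b$ bits per sample. The decoder is switched on before the signal sets in and must restore every quantized sample. Its memory is the state that it carries from one sample to the next. We prove that, once $b/n$ exceeds an explicit constant, the least possible memory is
$$\frac{n^2}{2\log_2\big(1/\sin(\pi T/2)\big)}+O(n\log n)\quad\text{bits}.$$
At twice the Nyquist rate, an $n$-bit counter is thus replaced by asymptotically $n^2$ bits. We also find the exact leading coefficient for every ratio $b/n>T/(1-T)$. It diverges logarithmically as the ratio approaches that value. The lower bound holds for every fixed delay and every $b$-bit encoder, and a zero-delay decoder of modulo samples attains it. If $T<1/3$ and $b/n$ is large enough, the same leading-order memory suffices for a decoder switched on at an arbitrary time. After an acquisition period, that decoder recovers the samples up to an additive constant.

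## I. Introduction

A self-reset analog-to-digital converter (ADC) with threshold $\lambda$ records its input modulo $2\lambda$. Bhandari, Krahmer and Raskar [1] showed that a bandlimited function can be recovered from such samples at an oversampling factor of $2\pi e$, whatever its amplitude. Later work has lowered the sampling rate [4], [5], [6], included noise and quantization [2], [3], and examined stability [7]. These results concern how often and how precisely one has to sample. This paper is about a third resource, the *memory* of the decoder.

### A. Unlimited Sampling and a Hidden Cost

Storage is one of the reasons given in [1] for discarding the reset counts. If the amplitude is at most $2^n\lambda$, the current count fits in $n+O(1)$ bits. The recovery method, however, has registers of its own. The algorithm of [1] takes a number of differences and running sums proportional to $n$. The predictor of Romanov and Ordentlich [4] keeps a number of unfolded samples proportional to $n$. Direct fixed-point implementations of either method hold on the order of $n^2$ bits.

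It is natural to ask whether a better decoder could come close to the $n$ bits of the counter, perhaps by being nonlinear or by accepting a delay. We know of no earlier lower bound on the memory needed for unfolding, and of no decoder designed to minimize it.

### B. An Answer via Logarithmic Potentials

The closest earlier works are [3] and [4]. Ordentlich et al. [3] unfold quantized Gaussian processes by linear prediction, at bit rates close to the rate-distortion bound. In [4], a Chebyshev predictor unfolds exact samples at every sampling period $T<1$, where $T=1$ is the Nyquist period. We take the prediction principle from these papers. The critical ratio $T/(1-T)$ between bit depth and $n$ is also implicit in them. What is new here is the memory needed above that ratio.

We make three contributions, all for fixed $T$ and large $n$.

1. We determine the leading term of the least decoder memory for every $T<1$ and every bit depth $b\ge nT/(1-T)+K\ln n$, where $K=K(T)$. Here the decoder starts before the signal sets in. Neither a fixed delay nor a different $b$-bit encoder can lower this term.
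2. We give an explicit decoder that attains it. Its registers are themselves stored modulo suitable thresholds.
3. For $T<1/3$ and $b\ge Kn$, we show that starting at an arbitrary time does not change the leading term. As in [1], recovery is then up to an additive multiple of $2\lambda$.

One configuration of frequencies drives both bounds. Sinusoids at these frequencies are the hard inputs, and a filter with zeros at essentially the same frequencies is the optimal predictor.

Several of our tools are classical. Volume arguments for the entropy of function classes go back to [8]. Our discretization of a potential is a standard one [9], and integrals like ours occur in Slepian's asymptotics of discrete prolate eigenvalues [10]. Fitting register lengths to the state ellipsoid of a filter is an idea of Mullis and Roberts [11].

## II. Modulo Samples and Finite-Memory Decoders

Fix $0<T<1$ and put
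$$\theta=\pi T,\qquad s=\sin(\theta/2),\qquad \alpha_0=\frac{T}{1-T},\qquad \alpha_*=\frac{\ln(1+\cos(\theta/2))}{\ln(1/s)}.$$
The constants $C,K,K_1,\dots$ and those in $O(\cdot)$ depend only on $T$, and $C$ may change from line to line. The dynamic range is $\rho=2^n$, with $n$ large in terms of $T$.

Let $\mathcal B_\pi$ be the space of real functions in $L_2(\mathbb R)$ with spectrum in $[-\pi,\pi]$. We call $g\in\mathcal B_\pi$ *admissible* if $\|g\|_\infty\le\rho\lambda$. The ADC has $q=2^b$ levels, where $b\ge1$ is an integer. We measure amplitudes in quantization steps, so that $2\lambda=q$. With $\mathscr M_\lambda$ denoting reduction modulo $2\lambda$ into $[-\lambda,\lambda)$, set
$$\gamma_k=g(kT),\qquad x_k=\lfloor\gamma_k\rfloor,\qquad y_k=\mathscr M_\lambda(x_k).$$
A converter of unlimited range would deliver $x_k$. The self-reset ADC delivers $y_k$.

A *decoder* consists of a finite set $\mathcal S$ of states, an initial state, and a rule that maps the current state and the input $y_k$ to the next state and an output $\tilde x_k$. It may depend arbitrarily on $T$, $n$ and $b$. Its *memory* is $\log_2|\mathcal S|$. Read-only constants and scratch space used within a single step are not counted. We consider two kinds of decoders, each with an arbitrary fixed delay $D\ge0$.

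- **Quiet start.** Whenever $g$ is admissible and the decoder is switched on at a time $k_0$ such that $|\gamma_k|\le1$ for all $k<k_0$, it outputs $\tilde x_{k+D}=x_k$ for all $k\ge k_0$. Every sufficiently early $k_0$ qualifies, because $g$ vanishes at infinity.
- **Cold start.** There is an acquisition time $J$ with the following property. For every admissible $g$ and every starting time $k_0$, there is $\kappa\in\mathbb Z$ with $\tilde x_{k+D}=x_k-q\kappa$ for all $k\ge k_0+J$.

Let $\mathsf{Mem}(n,b)$ and $\mathsf{Mem}_{\rm cold}(n,b)$ be the least memories of the two kinds, over all $D$ and $J$.

A block of $L$ outputs is determined by one state and $L$ inputs. This yields a bound in terms of volume. Let $\mathcal K_L\subset\mathbb R^L$ consist of the vectors $(f(kT)+e_k)_{0\le k<L}$, where $|e_k|\le1$ and $f$ is a real finite sum of sinusoids with frequencies in $[-\pi,\pi]$ and $\|f\|_\infty\le\rho q/2$.

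**Proposition 1 (Counting Bound).** *Every decoder of either kind satisfies*
$$|\mathcal S|\ \ge\ \frac{\operatorname{vol}\mathcal K_L}{(\rho+2)(3q)^L}\qquad\text{for all }L\ge1.\tag{1}$$
*Consequently, no decoder exists if $b\le\alpha_0n-K$. Both statements remain true if $y$ is replaced by any sequence over a $q$-letter alphabet that is a function of $g$.*

This proposition and the lemmas below are proved in the appendix. We next show that (1) is sharp to leading order for the right choice of $L$.

## III. A Memory Law and an Optimal Decoder

This section settles three questions.

- Q1: *How much memory does unfolding require?*
- Q2: *Is there an explicit decoder that uses no more?*
- Q3: *Does a cold start cost extra memory?*

### A. An Extremal Distribution of Frequencies

We identify a frequency $\omega\in[-\pi,\pi]$ with the point $e^{\mathrm i\omega}$. The samples $\gamma$ have their spectrum in the band $|\omega|\le\theta$. For $\phi\in(\theta,\pi]$, define
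$$h(\omega)=\left|\frac{\cos\omega-\cos\phi}{\cos\omega-\cos\theta}\right|^{1/2},$$
$$A=\frac1{2\pi}\int_\theta^\phi(\pi-\omega)h\,d\omega,\qquad B=\frac1{2\pi}\int_\theta^\phi\omega h\,d\omega,\qquad w=\frac1\pi\int_0^\theta h\,d\omega .$$
Let $\sigma$ be the measure with density $h/2\pi$ on $\{|\omega|<\theta\}\cup\{|\omega|>\phi\}$ and with no mass elsewhere. Its logarithmic potential and its energy are
$$U(\omega)=-\int\ln|e^{\mathrm i\omega}-e^{\mathrm it}|\,d\sigma(t),\qquad I=\int U\,d\sigma .$$

Given $a,c>0$ with $\alpha=c/a>\alpha_0$, we choose $\phi$ so that $B/A=\min(\alpha,\alpha_*)$. Lemma 1(b) shows that this is possible in exactly one way. We then set
$$\nu(a,c)=\frac aA,\qquad \Phi(a,c)=\frac{\nu^2I}{2},\qquad \mathsf C_T(\alpha)=\frac{\ln2}{2}\cdot\frac{wA-(1-w)B}{A^2}.\tag{2}$$

**Lemma 1.**

(a) *The measure $\sigma$ has mass one. The function $U$ is even and continuous. It equals $A$ on $[0,\theta]$ and $-B$ on $[\phi,\pi]$, and $U'=-h/2$ in between. In particular, $I=wA-(1-w)B$.*

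(b) *The map $\phi\mapsto B/A$ is an increasing bijection from $(\theta,\pi]$ onto $(\alpha_0,\alpha_*]$. At $\phi=\pi$ we have $I=A=\ln(1/s)$.*

(c) *We have $a/C\le\nu(a,c)\le Ca\big(1+1/(\alpha-\alpha_0)\big)$.*

(d) *Let $(a',c')$ be a second such pair, with $a'\le a+\Lambda$ and $c'\ge c-\Lambda$ for some $\Lambda\ge0$. Then $\Phi(a',c')\le\Phi(a,c)+\Lambda\,\nu(a',c')$. In particular, $\mathsf C_T$ is non-increasing.*

(e) *As $\alpha\downarrow\alpha_0$,*
$$\mathsf C_T(\alpha)=\frac{\ln 2}{\pi^2(1-T)^2}\,\ln\frac1{\alpha-\alpha_0}+O(1).$$

The purpose of this choice of $\phi$ is as follows. Let $\psi$ equal $a$ on the band and $-c$ off it. Part (a) gives
$$\nu U\ge\psi\ \text{ everywhere},\qquad \nu U=\psi\ \text{ on the support of }\sigma.\tag{3}$$

We now discretize $\sigma$. For even $m\ge4$ and $1\le j\le m/2$, let $\omega_j$ be the smallest number with $m\,\sigma([0,\omega_j])=j-\frac12$. The points $e^{\pm\mathrm i\omega_j}$ are distinct and lie in the support of $\sigma$. Call them $\zeta_1,\dots,\zeta_m$ and put
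$$P(z)=\prod_{j=1}^m(z-\zeta_j)=\sum_l p_lz^l,\qquad P_j(z)=\frac{P(z)}{z-\zeta_j},\qquad V=\prod_{j<l}|\zeta_j-\zeta_l| .$$
The polynomial $P$ is real and $p_0=1$. For $\phi=\pi$ it is the Chebyshev filter of [4]. For $\phi<\pi$ it may also have zeros outside the band, which limit the amplification of quantization errors.

**Lemma 2.** *Uniformly in $\phi$:*

(a) *For $F\in\{P,P_1,\dots,P_m\}$, we have $|F|+|F'|\le m^Ce^{-mU}$ on the unit circle.*

(b) *We have $\ln|P'(\zeta_j)|=-mU(\zeta_j)+O(\ln m)$ and $\sum_jU(\zeta_j)=mI+O(1)$. Hence*
$$\ln V=-\tfrac12m^2I+O(m\ln m).\tag{4}$$

From now on we write
$$a=\ln\rho,\qquad c=\ln q,\qquad \delta=b-\alpha_0n,\qquad \bar m=n+n^2/\delta,$$
and assume $\delta\ge K\ln n$. Then $\Phi(a,c)=\mathsf C_T(b/n)\,n^2\ln2$, and Lemma 1(c) gives $n/C\le\nu(a,c)\le C\bar m$.

### B. A Necessary Amount of Memory

Let $m$ be the least even integer with $m\ge\nu=\nu(a,c)$. Consider the vectors
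$$\Big(\sum_{j=1}^{m/2}\big(\xi_j\cos k\omega_j+\xi_j'\sin k\omega_j\big)\Big)_{0\le k<m},\qquad |\xi_j|,|\xi_j'|\le\frac{q\,e^{\psi(\omega_j)}}{2m}.$$
The terms in the band are samples of sinusoids with total amplitude at most $\rho q/2$. The other terms contribute at most $1/2$. So all these vectors lie in $\mathcal K_m$.

The map from coefficients to vectors has determinant of modulus $2^{-m/2}V$. To see this, pass from each pair $\cos k\omega_j,\sin k\omega_j$ to $e^{\pm\mathrm ik\omega_j}$, which produces a Vandermonde matrix. By (3),
$$\operatorname{vol}\mathcal K_m\ \ge\ 2^{-m/2}\,V\,(q/m)^m\exp\Big(\nu\sum_{j=1}^mU(\zeta_j)\Big).$$
Inserting this in (1) and using Lemma 2(b), we obtain
$$\ln|\mathcal S|\ \ge\ \nu mI-\tfrac12m^2I-O(m\ln m)\ =\ \Phi(a,c)-O(\bar m\ln n).\tag{5}$$
The last step uses $|m-\nu|\le2$ and $I=O(1)$.

### C. A Decoder with Folded Registers

For a polynomial $F=\sum_lf_lz^l$, write $(F*x)_k=\sum_lf_lx_{k-l}$. Let $\mathcal X$ be the set of integer sequences $x_k=\gamma_k+\tau+e_k$ with $g$ admissible, $|\tau|\le\rho q$ and $|e_k|\le1$. The constant offset $\tau$ is needed only for the cold start.

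**Lemma 3.** *For $x\in\mathcal X$ and $F\in\{P,P_1,\dots,P_m\}$,*
$$\|F*x\|_\infty\le m^C\big(\rho q\,e^{-mA}+e^{mB}\big).$$

To absorb the factor $m^C$, we design the decoder for the slightly harder pair $(a',c')=(a+\Lambda,c-\Lambda)$, where $\Lambda=K_1\ln n$. For the rest of this section, $\phi$ belongs to this pair and $m$ is the least even integer with $m\ge\nu(a',c')$.

If $K$ and $n$ are large in terms of $K_1$, then $a'\le2a$ and $c'/a'-\alpha_0\ge\delta/(4n)$. Lemma 1(c) then gives $n/C\le m\le C\bar m\le n^3$, with $C$ independent of $K_1$. We also have $mA\ge a+\Lambda$ and $mB\le c-\Lambda+C$. By Lemma 3, we can therefore fix $K_1$, and then $K$, so that
$$\|P*x\|_\infty\le q/4,\qquad\|P_j*x\|_\infty\le q/4\qquad(x\in\mathcal X,\ 1\le j\le m).\tag{6}$$

The first inequality makes prediction possible. The second will make the state of the predictor compressible. We take as that state the vector $r^{(k)}\in\mathbb R^m$ with entries
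$$r^{(k)}_i=\sum_{t\ge0}p_{i+t+1}\,x_{k-1-t},\qquad0\le i<m .$$
With the convention $r^{(k)}_m=0$, it satisfies
$$x_k+r_0^{(k)}=(P*x)_k,\qquad r_i^{(k+1)}=r_{i+1}^{(k)}+p_{i+1}x_k .\tag{7}$$
Since $P(\zeta_j)=0$, we have $P_j(z)=\sum_{i,t\ge0}p_{i+t+1}\zeta_j^iz^t$. Hence
$$\sum_{i=0}^{m-1}\zeta_j^i\,r_i^{(k)}=(P_j*x)_{k-1}.\tag{8}$$

Let $Z=(\zeta_j^i)_{j,i}$ be the Vandermonde matrix. By (6) and (8), $\|Zr^{(k)}\|_\infty\le q/4$. It follows that every vector within sup-distance $q$ of $r^{(k)}$ lies in the ellipsoid
$$\mathcal E=\{r\in\mathbb R^m:\ \|Zr\|_2\le m^2q\}.$$
This ellipsoid is long and thin, so storing each coordinate in full would be wasteful. We store the coordinates modulo suitable numbers instead.

**Lemma 4.** *For every orthonormal basis $v_0,\dots,v_{m-1}$ of $\mathbb R^m$ there are numbers $M_i$ with*
$$\prod_iM_i=(3m^2q)^m/V,\qquad q\le M_i\le q\,e^{Cm},$$
*and with the following property. For any $M_i'\ge M_i$, each $r\in\mathcal E$ is determined by the residues $\langle r,v_i\rangle\bmod M_i'$. It can be computed from them in $O(m^2)$ arithmetic operations.*

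Apply the lemma to the standard basis. Put $\eta=q/(8m)$ and $M_i'=\eta\lceil M_i/\eta\rceil$, and let $[\,\cdot\,]_\eta$ denote rounding to the nearest multiple of $\eta$.

> **Algorithm 1: Unfolding with Folded Registers**
>
> **State:** the residues $\tilde r_i\bmod M_i'$ of a vector $\tilde r\in(\eta\mathbb Z)^m$, initially zero.
>
> **On input $y_k$:**
> 1. Recover $\tilde r\in\mathcal E$ from its residues by Lemma 4.
> 2. Output $\tilde x_k=\mathscr M_\lambda(y_k+\tilde r_0)-\tilde r_0$.
> 3. For $i=0,\dots,m-1$, set $\tilde r_i\leftarrow\tilde r_{i+1}+[p_{i+1}\tilde x_k]_\eta$, where $\tilde r_m=0$.
> 4. Keep only the residues $\tilde r_i\bmod M_i'$.

To check correctness, let $x\in\mathcal X$ with $x_k\equiv y_k \pmod q$ from the starting time on. Suppose that before step $k$,
$$|\tilde r_i-r_i^{(k)}|\le\frac q{16}+\frac{(m-i)\eta}2\qquad(0\le i<m).\tag{9}$$
The right side is at most $q/8$, so $\tilde r\in\mathcal E$ and step 1 succeeds. By (6) and (7), $|x_k+\tilde r_0|\le3q/8<\lambda$, so step 2 outputs $x_k$. By (7), step 3 shifts the errors by one position and adds at most $\eta/2$ to each. Thus (9) holds at time $k+1$, and by induction at all later times.

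For a quiet start at time $k_0$, replace $x_k$ by $0$ for $k<k_0$. The modified sequence lies in $\mathcal X$ and has $r^{(k_0)}=0$, so (9) holds initially.

The number of states is $\prod_i\lceil M_i/\eta\rceil\le(48m^3)^m/V$. By (4) and Lemma 1(d),
$$\ln|\mathcal S|\le\tfrac12m^2I+O(m\ln m)=\Phi(a',c')+O(m\ln m)\le\Phi(a,c)+O(\bar m\ln n).\tag{10}$$
Proposition 1, (5) and (10) together prove our main result.

**Theorem 1 (Memory Law).** *For every $0<T<1$ there are constants $K$ and $n_0$ such that the following holds for $n\ge n_0$, with $\delta=b-\alpha_0n$. If $\delta\le-K$, no finite-memory decoder exists. If $\delta\ge K\ln n$, then*
$$\mathsf{Mem}(n,b)=\mathsf C_T(b/n)\,n^2+O\big((n+n^2/\delta)\ln n\big),$$
*with $\mathsf C_T$ given by (2). In particular, uniformly for $b\ge\alpha_*n$,*
$$\mathsf{Mem}(n,b)=\frac{n^2}{2\log_2\big(1/\sin(\pi T/2)\big)}+O(n\ln n).$$
*Algorithm 1 attains the upper bound with zero delay. The lower bound holds for both kinds of start, every fixed delay, and every encoder that emits $b$ bits per sample.*

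The error term is of lower order throughout the stated range. For $\delta\ge\sqrt n$ this follows from $\mathsf C_T\ge\mathsf C_T(\alpha_*)>0$. For $\delta\le\sqrt n$, Lemma 1(e) shows that the main term is at least $n^2\ln n/C$.

There are thus three regimes for a fixed ratio $\alpha=b/n$. Below $\alpha_0$, decoding is impossible. Between $\alpha_0$ and $\alpha_*$, converter bits can be traded for decoder memory. Beyond $\alpha_*$, further precision does not change the leading term. In both feasible regimes, simply dropping the most significant bits is an asymptotically optimal encoding as far as decoder memory is concerned.

### D. Starting without Side Information

The method of [1] needs no initial stretch of unfolded samples. To give Algorithm 1 the same ability, we must measure $r^{(k)}$ from folded samples without buffering them. An integer filter can be evaluated modulo $q$ from $y$ with a single accumulator. We therefore approximate each coordinate of the state by an integer filter.

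The next lemma does this. It is in the spirit of approximation by integer polynomials [13] and of noise shaping [14]. As in [1], $\Delta$ denotes the first-order difference.

**Lemma 5.** *Let $1\le i\le N$ and $L\ge4$ be integers. Let $f$ be a real polynomial of degree less than $N$ that is divisible by $(z-1)^i$. Then there is an integer polynomial $R$ of degree less than $NL$ such that every bounded sequence $x$ satisfies*
$$\|(R-f)*x\|_\infty\le(2/L)^i\|x\|_\infty+NL\,\|\Delta^Nx\|_\infty .$$

A functional that vanishes to high order at $z=1$ thus needs only a short integer filter. Its accumulator then needs only a few extra bits to absorb rounding errors. We choose coordinates so that most of them are of this type.

Assume $T<1/3$ and $b\ge(\alpha_0+1)n$. Then $2s<1$ and $m\le Cn$. Let the decoder be switched on at time $k_0$ and put $k_1=k_0+J$, with $J$ chosen below. Let $x'=x-q\kappa$, where $\kappa$ is the integer for which $x'_{k_1-1}=y_{k_1-1}$. Then $x'\in\mathcal X$ and $\|x'\|_\infty\le2\rho q$.

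Bernstein's inequality for differences [15, §11.4] states that $\|g(\cdot+T)-g\|_\infty\le2\sin(\pi T/2)\|g\|_\infty$ for $g\in\mathcal B_\pi$ and $0<T<1$. The resulting contraction for $T<1/3$ is also used in [6]. Iterating the inequality gives
$$\|\Delta^Nx'\|_\infty\le(2s)^N\rho q+2^N.\tag{11}$$

*Choice of coordinates.* Let $r$ be the state $r^{(k_1)}$ of the sequence $x'$. For $v\in\mathbb R^m$ we have $\langle r,v\rangle=(F_v*x')_{k_1-1}$, where $F_v$ is a real polynomial of degree less than $m$ that depends linearly on $v$. The subspaces $\{v:(z-1)^i\mid F_v\}$ are nested, and the $i$-th has codimension at most $i$. Hence there is an orthonormal basis $v_0,\dots,v_{m-1}$ with $(z-1)^i\mid F_{v_i}$. Take the numbers $M_i$ of Lemma 4 for this basis, and set
$$f_i=\frac q{M_i}\big(F_{v_i}-F_{v_i}(1)\big).$$
This polynomial is divisible by $(z-1)^{i'}$, where $i'=\max(i,1)$.

*Choice of filters.* Since $M_i\le qe^{Cm}$, we can fix $K_2$ so that $M_i\rho^{-K_2}\le\eta/4$ for all $i$. Apply Lemma 5 to $f_i$, with order $i'$ and
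$$L_i=\big\lceil4\rho^{(K_2+2)/i'}\big\rceil,\qquad N=\lceil K_3n\rceil\ge m .$$
By (11), the resulting integer polynomials $R_i$ satisfy
$$\|(R_i-f_i)*x'\|_\infty\le q\rho^{-K_2-1}+NL_0(2s)^N\rho q+NL_02^N\le q\rho^{-K_2}.$$
For the last inequality we first take $K_3$ large, and then require $b\ge Kn$ with $K$ large. Put $J=NL_0$, so that $J\le\rho^C$.

*Acquisition.* The sum
$$\frac{M_i}q(R_i*y)_{k_1-1}+F_{v_i}(1)\,y_{k_1-1}\tag{12}$$
has at most $NL_i+1$ terms and involves only samples from time $k_0$ on. Because $R_i*y\equiv R_i*x'\pmod q$, it is congruent modulo $M_i$ to a number within $\eta/4$ of $\langle r,v_i\rangle$.

The decoder keeps a clock and accumulates (12) modulo $M_i$ on a uniform grid of $G_i=\lceil4NL_iM_i/\eta\rceil$ points. The rounding errors add up to at most $\eta/4$. At time $k_1$ it therefore holds the residues of a vector $r'$ with $\|r'-r\|_2\le\sqrt m\,\eta/2$.

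This vector lies in $\mathcal E$, so Lemma 4 recovers it. Rounding it to $(\eta\mathbb Z)^m$ leaves an error of at most $(\sqrt m+1)\eta/2\le q/16$ in each coordinate. Hence (9) holds, and Algorithm 1 outputs $x'_k$ for all $k\ge k_1$.

*Memory.* The acquisition phase has at most $J\prod_iG_i$ states. We have
$$\ln J+\sum_i\ln(8NL_i)\le Cn\ln n+C\sum_{i=1}^m\frac ni=O(n\ln n).$$
The product of the $M_i$ does not depend on the basis, so the bound (10) still holds. Together with (5), this proves the following.

**Theorem 2 (Cold Start).** *For every $0<T<1/3$ there are constants $K$, $C$ and $n_0$ such that, for $n\ge n_0$ and $b\ge Kn$,*
$$\mathsf{Mem}_{\rm cold}(n,b)=\frac{n^2}{2\log_2\big(1/\sin(\pi T/2)\big)}+O(n\ln n).$$
*The upper bound is attained with zero delay and acquisition time $J\le\rho^C$.*

The restriction on $T$ cannot be removed. For $T\ge1/3$, the functions $\frac12$ and $\frac12+2q\cos(\pi t/3T)$ have frequencies in $[-\pi,\pi]$. Their samples differ by a non-constant sequence of multiples of $q$. The admissible approximations in Appendix A reproduce their quantized samples on arbitrarily long windows, so no cold-start decoder exists.

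### E. Numerical Illustration

The table evaluates the closed-form constants. It does not report a simulation. For comparison, consider the Chebyshev predictor of [4] in its direct form, which stores the last $m\sim n/\log_2(1/s)$ unfolded samples with $n+b$ bits each. At $b=\alpha_*n$, its memory exceeds the optimum by the asymptotic factor $2(1+\alpha_*)$.

| $T$ | $\alpha_0$ | $\alpha_*$ | $\mathsf C_T(\alpha_*)$ | $2(1+\alpha_*)$ |
|---|---|---|---|---|
| $1/(2\pi e)$ | 0.062 | 0.289 | 0.145 | 2.58 |
| $1/4$ | 0.333 | 0.681 | 0.361 | 3.36 |
| $1/2$ | 1 | 1.543 | 1 | 5.09 |
| $2/3$ | 2 | 2.819 | 2.409 | 7.64 |

We have not optimized the $O(n\ln n)$ term, and it need not be small at practical values of $n$.

## IV. Conclusions

At a fixed sampling rate, removing an $n$-bit reset counter forces at least order $n^2$ bits of state on the decoder. We determined the leading coefficient as a function of the sampling rate and the bit depth, and gave a decoder that attains it.

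Several questions remain. Our cold start takes a power of $\rho$ samples, whereas the window in [1] is linear in $\rho$. We do not know whether linear acquisition time and optimal memory can be had together. The cold-start memory at small bit depths is also open. Finally, $\sin(\pi T/2)$ is the logarithmic capacity of the band as an arc of the unit circle. This suggests that for multiband signals the memory is governed by the capacity of the spectrum rather than by its measure.

## Appendix (Proofs)

### A. Proof of Proposition 1

Let $\mathcal W$ be the finite set of words $(x_0,\dots,x_{L-1})$ of admissible signals. For each signal, switch the decoder on early enough. Its outputs at times $D,\dots,D+L-1$ then equal the word up to a constant in $q\mathbb Z$. They are determined by the state at time $D$ and by $L$ input letters. Since $x_0$ lies in an interval of length $\rho q+1$, at most $\rho+2$ words give the same outputs. Hence $|\mathcal W|\le(\rho+2)q^L|\mathcal S|$.

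For $f$ as in the definition of $\mathcal K_L$, the function
$$f\big((1-\epsilon)t\big)\,\frac{\sin\pi\epsilon t}{\pi\epsilon t}$$
is admissible and tends to $f$ pointwise as $\epsilon\downarrow0$. So $\mathcal K_L$ lies in the closed set $\mathcal W+[-1,2]^L$. This proves (1).

Next, let $X\subset\mathbb R^L$ be spanned by the vectors $\cos(2\pi jk/L)$ and $\sin(2\pi jk/L)$ with $0\le j\le TL/2$. Its dimension is $TL+O(1)$. Each $v\in X$ is the sample vector of an $LT$-periodic sum of sinusoids $f$ with frequencies in $[-\pi,\pi]$. Since $T<1$, the sampling formula with a Schwartz kernel gives $\|f\|_\infty\le C\|v\|_\infty$. Thus $\mathcal K_L$ contains the orthogonal sum
$$\{v\in X:\|v\|_\infty\le\rho q/2C\}+\{v\in X^\perp:\|v\|_\infty\le\tfrac12\}.$$

By Vaaler's theorem [16], the intersection of $[-\frac12,\frac12]^L$ with any linear subspace has volume at least one in that subspace. So $\operatorname{vol}\mathcal K_L\ge(\rho q/C)^{\dim X}$. Letting $L\to\infty$ in (1) forces $(\rho q/C)^T\le3q$, which gives $b>\alpha_0n-K$. ∎

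### B. Proof of Lemma 1

Uniformly in $\phi$, we have
$$h(\omega)\le C|\omega-\theta|^{-1/2}\quad\text{on }[0,\pi].\tag{13}$$

(a) In the unit disc, let
$$H(z)=\left(\frac{1-2z\cos\phi+z^2}{1-2z\cos\theta+z^2}\right)^{1/2},\qquad H(0)=1 .$$
With $u=(z+1/z)/2\notin[-1,1]$, the radicand equals $1+(\cos\theta-\cos\phi)/(u-\cos\theta)$. It avoids $(-\infty,0]$, and it has positive imaginary part when $\operatorname{Im}z>0$. So $H$ is analytic, with boundary values $h$ on $(0,\theta)\cup(\phi,\pi)$ and $\mathrm ih$ on $(\theta,\phi)$.

The function $H$ has real coefficients and belongs to the Hardy space $H^{3/2}$. Hence $\sigma=\operatorname{Re}H\,d\omega/2\pi$ has mass $H(0)=1$, and
$$H=1+2\sum_{k\ge1}\hat\sigma_kz^k,\qquad \hat\sigma_k=\int\cos k\omega\,d\sigma .$$
The function $U$ is continuous by (13), and its Fourier series is $\sum_{k\ge1}\hat\sigma_k\cos(k\omega)/k$. So $U'=-\frac12\operatorname{Im}H$, and $U$ has mean zero. Integration by parts gives $0=\int_0^\pi U=\pi U(\pi)+\frac12\int_\theta^\phi\omega h$. Therefore $U(\pi)=-B$ and $U(0)=-B+\frac12\int_\theta^\phi h=A$.

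(b) The number $\pi B/(A+B)$ is the centroid of $h$ on $(\theta,\phi)$. It is continuous in $\phi$ and tends to $\theta$ as $\phi\downarrow\theta$. Increasing $\phi$ multiplies $h$ by an increasing function on the old interval and adds mass to the right of it. So the centroid is strictly increasing.

For $\phi=\pi$, the substitution $t=\sin(\omega/2)$ gives $h\,d\omega=2\,dt/\sqrt{|t^2-s^2|}$. Then $w=1$ and
$$A=U(0)=-\int_{-s}^s\frac{\ln|2t|\,dt}{\pi\sqrt{s^2-t^2}}=\ln\frac1s,\qquad A+B=\int_s^1\frac{dt}{\sqrt{t^2-s^2}}=\ln\frac{1+\cos(\theta/2)}s .$$
Thus $B/A=\alpha_*$.

(c) By (13), $A\le C$, which gives the lower bound. For $\alpha\ge\alpha_*$, the upper bound follows from (b). For $\alpha<\alpha_*$, the centroid $\pi\alpha/(1+\alpha)$ is at most $\phi$, while $\theta=\pi\alpha_0/(1+\alpha_0)$. So $\phi-\theta\ge(\alpha-\alpha_0)/C$. The upper bound now follows from
$$(1+\alpha_*)A\ge A+B\ge\frac12\int_\theta^\phi h\sin\omega\,d\omega=\frac\pi4(\cos\theta-\cos\phi)\ge\frac{\phi-\theta}C .$$

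(d) Let $\mu=\nu\sigma$, and let $\mu'$, $\nu'$, $\psi'$ be the corresponding objects for $(a',c')$. The energy $\mathcal I(\mu)=\sum_{k\ge1}\hat\mu_k^2/k$ is a non-negative quadratic form on the span of these measures. By (3), $\Phi(a',c')=\int\psi'd\mu'-\frac12\mathcal I(\mu')$. Also $\psi'\le\psi+\Lambda\le\nu U+\Lambda$. Hence
$$\Phi(a',c')-\Lambda\nu'\le\int\nu U\,d\mu'-\tfrac12\mathcal I(\mu')=\tfrac12\mathcal I(\mu)-\tfrac12\mathcal I(\mu-\mu')\le\Phi(a,c).$$

(e) From the boundary values of $\operatorname{Im}H$ we get $\hat\sigma_k=\frac1\pi\int_\theta^\phi h\sin k\omega\,d\omega$. Summing $\hat\sigma_k^2/k$ gives
$$I=\frac1{2\pi^2}\int_\theta^\phi\!\!\int_\theta^\phi\ln\left|\frac{\sin\frac{\omega+t}2}{\sin\frac{\omega-t}2}\right|h(\omega)h(t)\,d\omega\,dt .$$
As $\epsilon=\phi-\theta\to0$, we have $h(\theta+\epsilon t)=(1+O(\epsilon))\sqrt{(1-t)/t}$ for $0<t<1$. The centroid is then $\theta+\epsilon/4+O(\epsilon^2)$, so $\alpha-\alpha_0$ is comparable to $\epsilon$. Since $\int_\theta^\phi h=2A(1+\alpha)$,
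$$\frac I{2A^2}=\frac{(1+\alpha)^2}{\pi^2}\Big(\ln\frac1\epsilon+O(1)\Big).$$
The claim follows from $1+\alpha_0=1/(1-T)$. ∎

### C. Proof of Lemma 2

By symmetry it suffices to treat $\omega\in[0,\pi]$. Put
$$\ell(\omega,t)=\ln|2\cos\omega-2\cos t|=\ln\big(|e^{\mathrm i\omega}-e^{\mathrm it}|\,|e^{\mathrm i\omega}-e^{-\mathrm it}|\big).$$
Split $[0,\pi]$ into consecutive intervals $\Gamma_1,\dots,\Gamma_{m/2}$ of $m\sigma$-mass one, so that $\omega_j\in\Gamma_j$. The numbers $E_j=m\int_{\Gamma_j}\ell(\omega,t)\,d\sigma(t)$ sum to $-mU(\omega)$.

We have $|\cos\omega-\cos t|\ge2(\omega-t)^2/\pi^2$ on $[0,\pi]^2$. So Jensen's inequality and (13) give
$$e^{-E_j/8}\le Cm\int_0^\pi|\omega-t|^{-1/4}|t-\theta|^{-1/2}dt\le Cm .$$
Thus $-C\ln m\le E_j\le\ln4$.

Let $\omega\in\Gamma_i$. Call $j$ *regular* if $1<j<m/2$ and $|j-i|\ge2$. The function $\ell(\omega,t)$ increases as $t$ moves away from $\omega$. For regular $j$, the value $\ell(\omega,\omega_j)$ is therefore at least the $E$-value of the neighbor of $j$ nearer to $i$, and at most that of the neighbor farther from $i$. Both neighbor maps are injective on the regular indices. Consequently,
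$$\sum_{j\in\mathcal J}\ell(\omega,\omega_j)=-mU(\omega)+O(\ln m)\tag{14}$$
for every set $\mathcal J$ of regular indices that omits at most seven of $1,\dots,m/2$.

(a) Consider a product of all but at most two of the factors $z-\zeta_j$. Apply (14) to the regular indices for which both conjugate factors are present, and bound each remaining factor by $2$. The product is then at most $m^Ce^{-mU}$ in modulus. Each $F$ and each $F'$ is a sum of at most $m$ such products.

(b) Apply (14) at $\omega=\omega_i$ with all regular indices. At most nine linear factors of $P'(e^{\mathrm i\omega_i})$ remain. Every arc between two nodes has $\sigma$-mass at least $1/m$, so by (13) each of these factors has modulus between $1/(Cm^2)$ and $2$. This proves the first estimate.

The difference between $U(\omega_j)$ and $m\int_{\Gamma_j}U\,d\sigma$ is at most the oscillation of $U$ on $\Gamma_j$. Since $U$ is monotone on $[0,\pi]$, these oscillations sum to $A+B\le C$. This proves the second estimate. Finally, (4) follows from $V^2=\prod_j|P'(\zeta_j)|$. ∎

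### D. Proof of Lemma 3

Let $\chi$ be the piecewise linear function on the circle that equals $1$ on the band and falls to $0$ with slope $m^2$ outside it. By (13) and Lemma 1(a), $mU\ge mA-C$ on the support of $\chi$. By Lemma 2(a), the Lipschitz function $\chi(\omega)F(e^{\mathrm i\omega})$ and its derivative are then bounded by $m^Ce^{-mA}$. The Cauchy–Schwarz inequality and Parseval's identity give a bound of the same form for the $\ell_1$ norm of its Fourier coefficients.

The sequence $\gamma\in\ell_2$ has its spectrum in the band, so convolving it with these coefficients yields $F*\gamma$. Hence $\|F*\gamma\|_\infty\le m^Ce^{-mA}\rho q$. The offset contributes $|\tau F(1)|\le m^Ce^{-mA}\rho q$. The errors $e_k$ contribute at most $(m+1)\max_{|z|=1}|F|\le m^Ce^{mB}$. ∎

### E. Proof of Lemma 4

The nodes are closed under conjugation, so $Z^*Z$ is real. It is positive definite, with determinant $V^2$. In the coordinates $t_i=\langle r,v_i\rangle$, its Cholesky factorization reads
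$$\|Zr\|_2^2=\sum_id_i^2\Big(t_i+\sum_{l>i}u_{il}t_l\Big)^2,\qquad\prod_id_i=V .$$
Set $M_i=3m^2q/d_i$. If $r\in\mathcal E$ and $t_l$ is known for all $l>i$, then $t_i$ lies in a known interval of length $2m^2q/d_i<M_i'$. Its residue therefore determines it. This back-substitution, which is the nearest-plane procedure of [12], takes $O(m^2)$ operations.

Each $d_i$ lies between the extreme singular values of $Z$. The largest is at most the Frobenius norm $m$. For the smallest, use Lagrange's formula
$$\sum_ir_iz^i=\sum_j(Zr)_j\frac{P_j(z)}{P'(\zeta_j)} .$$
The coefficients of $P_j$ have $\ell_1$ norm at most $2^m$, and $|P'(\zeta_j)|\ge e^{-Cm}$ by Lemma 2(b). So $\|r\|_2\le e^{Cm}\|Zr\|_2$. Hence $e^{-Cm}\le d_i\le m$, which gives the bounds on $M_i$. ∎

### F. Proof of Lemma 5

Let $Q(z)=(z^L-1)/L$. Its coefficients have $\ell_1$ norm $2/L$, and $Q(z)=(z-1)+O((z-1)^2)$ near $z=1$. We can therefore choose $t_i,\dots,t_{N-1}\in[-\frac12,\frac12]$ one after another so that the first $N$ Taylor coefficients of $f+\sum_{l=i}^{N-1}t_lQ^l$ at $z=1$ are integers. The first $i$ of them vanish by assumption. Thus
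$$f+\sum_{l=i}^{N-1}t_lQ^l=R_0+(1-z)^NW,$$
where $R_0$ is an integer polynomial of degree less than $N$, and $W$ is real of degree less than $NL-N$.

Round the coefficients of $W$ to the nearest integers to obtain $W_1$, and set $R=R_0+(1-z)^NW_1$. Then
$$R-f=\sum_{l=i}^{N-1}t_lQ^l+(1-z)^N(W_1-W).$$
The coefficients of the sum have $\ell_1$ norm at most $\frac12\sum_{l\ge i}(2/L)^l\le(2/L)^i$. Those of $W_1-W$ have $\ell_1$ norm at most $NL$. Convolution with $(1-z)^N$ is $\Delta^N$ up to a shift, so the lemma follows. ∎
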